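# The Regularizing Effect of Averaging in Lipschitz Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropical Dynamic Programming (TDP) bounds value functions from above by infima of basic functions. Quadratic basic functions fail at kinks, and noises of finite support do not remove kinks. We ask whether averaging still regularizes the value functions when a controller acts between consecutive averages.

For nondegenerate additive noises of unit size, it does. If the costs have total Lipschitz constant $\Lambda$ over $T$ stages, then quadratics of curvature $O(\Lambda/\sqrt T)$ can be chosen tight at any point and valid up to $O(\Lambda)$. If the problem is convex, every kink has size $O(\Lambda/\sqrt T)$. The constants do not depend on the controls or on the number of scenarios. These orders are optimal, and are attained by problems with no control at all.

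We derive three consequences for TDP. In particular, in dimension $n$, every noise can be reduced to $\binom{n+3}{3}$ outcomes with a total error $O(\Lambda)$.

## 1 Introduction

This article concerns Multistage Stochastic optimization Problems (MSP) in which a noise is added to the state before each decision. At time $t$, the state $x_t\in\mathbb R^n$ is pushed to $x_t+w_{t+1}$. The decision maker sees this point, picks a control $u_t$, pays a cost and displaces the state by $b_t(u_t)$. Inventory models with backlog are typical examples. The problem reads

$$
\begin{aligned}
&\min\ \mathbb E\Big[\sum_{t=0}^{T-1}\ell_t(X_t+W_{t+1},U_t)+\psi(X_T)\Big],\\
&\text{s.t. } X_0=x_0,\quad X_{t+1}=X_t+W_{t+1}+b_t(U_t),\\
&\phantom{\text{s.t. }} U_t\in\mathcal U_t,\quad \sigma(U_t)\subset\sigma(W_1,\dots,W_{t+1}).
\end{aligned}\tag{1}
$$

**Assumption 1 (Finite nondegenerate noises).** The noises $W_1,\dots,W_T$ are independent, centered and finitely supported, with $|W_t|\le1$. There is $\lambda>0$ such that $\mathbb E\langle\xi,W_t\rangle^2\ge\lambda|\xi|^2$ for all $\xi\in\mathbb R^n$ and all $t$.

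Centering and the bound $1$ are normalizations, and the laws may change with $t$. Write $P_t\phi(x)=\mathbb E\,\phi(x+W_{t+1})$. The value functions solve the Bellman equations

$$
V_T=\psi,\qquad H_t(y)=\min_{u\in\mathcal U_t}\big(\ell_t(y,u)+V_{t+1}(y+b_t(u))\big),\qquad V_t=P_tH_t. \tag{2}
$$

We abbreviate them as $V_t=\mathfrak B_t(V_{t+1})$. Thus each Bellman operator is a min-plus linear step followed by a linear one.

Akian, Chancelier and Tran [2] approximate value functions by Tropical Dynamic Programming. Its lower approximations are suprema of basic functions, such as the affine cuts of Stochastic Dual Dynamic Programming (SDDP) [18]. Its upper approximations are infima of basic functions. Both are refined along the problem-child trajectory of [5]. A new basic function should be *tight*, that is, exact at the trial point, and *valid*, that is, on the correct side everywhere.

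Two upper families appear in [2]. The U-shaped functions are quadratics. They can be averaged over the noise, but they are not valid at a kink. The V-shaped functions are cones. They can be made valid, but they are very sharp, and [2] remarks that they lose a "regularizing effect of averaging". This effect is not quantified there, which raises our question.

> *How much does averaging regularize the value functions, when the noises have finite support and a controller acts between the averages?*

Without control, $V_0$ is a sum of costs averaged over a random walk. In dimension one, the Littlewood–Offord inequality [9] shows that a walk with $T$ symmetric two-point steps hits a given kink with probability $O(T^{-1/2})$. This reasoning fails under control. For example, take $n=1$, $\mathcal U_t=[-1,1]$, $b_t(u)=u$, $\ell_t(y,u)=|y+u|$, $\psi=0$ and $x_0=0$. The optimal policy keeps the state on the kink of the cost at all times, with probability one.

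The usual regularity theory does not apply either. Semiconcavity, the property behind approximation by quadratics [10], is classically derived from second-order bounds on the costs [7]. Parabolic smoothing has constants that depend on the size of the drift, which in our units amounts to requiring $b_t=O(T^{-1/2})$. For general discrete dynamic programming equations, the estimates of [3] are of Hölder type. We know of no earlier second-order estimate for (2) that holds for Lipschitz costs uniformly in the controls.

A related question is how much the value depends on the laws of the noises beyond their first moments, which underlies scenario generation by moment matching [11]. Krylov's mollification method [15] yields the rates $1/6$ and $1/4$ in the time step when two and three moments are matched [6, 13]. In our units these are errors of order $\Lambda T^{1/3}$ and $\Lambda T^{1/4}$. The rate $1/2$ is known in diffusive limits with bounded drift whose limit equation has a smooth solution [1].

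The article is organized as follows.

1. Section 2 shows that the oscillations of the value functions, at every scale, are controlled by the regret of reusing a control at a shifted state.
2. Section 3 proves the main result, Theorem 8, and derives the optimal order of the error made by U-shaped functions.
3. Section 4 applies these results to TDP. We halve the exponent in the number of upper basic functions, build a tight, valid and averaged upper basic function for convex problems, and reduce the moment-matching error from $\Lambda T^{1/4}$ to the optimal order $\Lambda$.

## 2 U-shaped functions and regrets on Lipschitz MSP

### 2.1 Lipschitz MSP with additive noises

**Assumption 2 (Lipschitz costs).** Each $\mathcal U_t$ is a nonempty compact set, and $b_t$ and $\ell_t$ are continuous. The functions $\ell_t(\cdot,u)$ are $L$-Lipschitz on $\mathbb R^n$, and $\psi$ is $L_\psi$-Lipschitz on $\mathbb R^n$. We set
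$$\Lambda=L_\psi+LT>0.$$

No bound is placed on the displacements or on the dependence of the costs on $u$. Integer controls and fixed ordering costs are therefore allowed. Restricted to its reachable states, Problem (1) is a Lipschitz MSP in the sense of [2]. By backward induction, all the functions $V_t$ and $H_t$ are $\Lambda$-Lipschitz.

We call the MSP *convex* if all the $V_t$ are convex. This holds when $\mathcal U_t$, $\ell_t$ and $\psi$ are convex and $b_t$ is affine, in particular for linear-polyhedral data.

Assumptions 1 and 2 are in force throughout. **The letter $C$ denotes constants that depend only on $n$ and $\lambda$.**

### 2.2 The validity defect

As in [2], a *$c$-function* is a function $\frac c2|\cdot-a|^2+b$, where $c>0$. We write
$$\Delta_z\phi(x)=\phi(x+z)+\phi(x-z)-2\phi(x).$$

**Definition 1 (Validity defect).** The validity defect of $\phi:\mathbb R^n\to\mathbb R$ at curvature $c$ is
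$$\delta_c(\phi)=\sup_x\ \inf_Q\ \sup_y\ \big(\phi(y)-Q(y)\big),$$
where $Q$ ranges over the $c$-functions with $Q(x)=\phi(x)$.

The defect is nonincreasing in $c$. For a $\Lambda$-Lipschitz function, the choice $Q=\phi(x)+\frac c2|\cdot-x|^2$ gives
$$\delta_c(\phi)\le\frac{\Lambda^2}{2c}. \tag{3}$$
This is the bound that averaging should improve. The next lemma reduces the question to second differences. Its second part is a form of the Hyers–Ulam theorem [12, 17].

**Lemma 2 (Defect and second differences).** Let $\phi$ be continuous.

(a) For all $x$ and $z$, we have $\Delta_z\phi(x)\le c|z|^2+2\delta_c(\phi)$.

(b) If $\Delta_z\phi(x)\le c|z|^2+e$ for all $x$ and $z$, then $\delta_c(\phi)\le ne$.

*Proof.* Part (a) holds because $\Delta_zQ=c|z|^2$ for every $c$-function $Q$.

For (b), let $g=\phi-\frac c2|\cdot|^2$, so that $\Delta_zg\le e$. Fix $x,y$ and let
$$m(a)=(1-a)g(x)+ag(y)-g((1-a)x+ay).$$
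Let $a$ maximize $m$ on $[0,1]$. By symmetry we may assume $a\le\frac12$. Then $2m(a)-m(2a)\le e$, hence $m(a)\le e$.

By induction, $g$ satisfies the concavity inequality for $n+1$ points up to $ne$. By Carathéodory's theorem, its concave envelope lies between $g$ and $g+ne$. Let $p$ be a supergradient of this envelope at $x$. The $c$-function $Q(y)=g(x)+\langle p,y-x\rangle+\frac c2|y|^2$ satisfies $Q(x)=\phi(x)$ and $\phi\le Q+ne$. $\square$

### 2.3 Regrets along a trajectory

Let $W'_1,\dots,W'_T$ be noises satisfying Assumption 1, with averaging operators $P'_t$. They will differ from the $W_t$ only in §4.3. Let $(X_t,U_t)$ be any admissible trajectory driven by $W'$, and set $Y_t=X_t+W'_{t+1}$. The functions $V_t$ and $H_t$ remain those of (2).

**Definition 3 (Regret).** The regret at time $t$ and shift $y\in\mathbb R^n$ is
$$R_t(y)=\ell_t(Y_t+y,U_t)+V_{t+1}(X_{t+1}+y)-H_t(Y_t+y).$$
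We write $\bar R_t(y)=\mathbb E\,R_t(y)$.

This is the loss incurred by applying the control $U_t$ at the point $Y_t+y$, so $R_t\ge0$. The regrets add up as in the performance difference identity of [14].

**Lemma 4 (Total regret).** For $0\le i\le m\le T$ and every $y$,
$$
\sum_{t=i}^{m-1}\bar R_t(y)=\mathbb E\Big[V_m(X_m+y)-V_i(X_i+y)+\sum_{t=i}^{m-1}\Big(\ell_t(Y_t+y,U_t)+\big((P_t-P'_t)H_t\big)(X_t+y)\Big)\Big].
$$

*Proof.* By independence, $\mathbb E\,H_t(Y_t+y)=\mathbb E\,(P'_tH_t)(X_t+y)$. Write $P'_tH_t=V_t-(P_t-P'_t)H_t$ and sum over $t$. $\square$

### 2.4 Regrets control oscillations

For a kernel $g$ and $\rho>0$, set $g_\rho=\rho^{-n}g(\cdot/\rho)$. Let $\omega(y)=(1+|y|)^{-n-3}$, which has a finite second moment. For every $F\ge0$,
$$(\omega_\rho*F)(y+a)\le(1+|a|/\rho)^{n+3}\,(\omega_\rho*F)(y). \tag{4}$$

We use a Littlewood–Paley decomposition. Fix a real even Schwartz function $\chi$ whose Fourier transform equals $1$ for $|\xi|\le\frac12$ and $0$ for $|\xi|\ge1$. Let $\theta=\chi-\chi_2$, so that $\theta_\rho=\chi_\rho-\chi_{2\rho}$. Let $\Theta$ be the finite set consisting of $\theta$ and its partial derivatives of order at most $4$. Their Fourier transforms are supported in $\{\frac14\le|\xi|\le1\}$.

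A number is *dyadic* if it belongs to $\{1,2,4,\dots\}$. All sums over $\rho$ run over dyadic numbers.

The next lemma is the random walk version of a standard heat kernel estimate [4, Chapter 2].

**Lemma 5 (Damping of one scale).** Let $\gamma=\lambda/256$, $g\in\Theta$ and $\rho\ge1$. If $\Pi$ is a product of $j\ge0$ of the operators $P_t$, then
$$\int\Pi g_\rho=0\qquad\text{and}\qquad|\Pi g_\rho|\le Ce^{-2\gamma j/\rho^2}\omega_\rho.$$

*Proof.* We have $\Pi g_\rho=G_\rho$ with $\hat G(\xi)=\hat g(\xi)\prod_{i=1}^j\varphi_i(\xi/\rho)$, where the $\varphi_i$ are characteristic functions of noises. In particular $\hat G(0)=0$.

Let $W$ be a noise with characteristic function $\varphi$, and let $\tilde W$ be an independent copy. Since $\cos a\le1-a^2/4$ for $|a|\le2$,
$$|\varphi(\xi)|^2=\mathbb E\cos\langle\xi,W-\tilde W\rangle\le1-\lambda|\xi|^2/2\qquad(|\xi|\le1).$$
Hence $|\varphi(\xi/\rho)|\le e^{-4\gamma/\rho^2}$ on the support of $\hat g$. On this support, all partial derivatives of positive order of $\xi\mapsto\varphi(\xi/\rho)$ are bounded by $\rho^{-2}$. For the first order this uses $\mathbb EW=0$.

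By the Leibniz rule, the derivatives of $\hat G$ of order at most $n+3$ are bounded by
$$C(1+j/\rho^2)^{n+3}e^{-4\gamma j/\rho^2}\le Ce^{-2\gamma j/\rho^2}.$$
Fourier inversion and integration by parts give the claim. $\square$

We measure the oscillation of $H_k$ at scale $\rho$, near $X_k+y$, by
$$O_k^\rho(y)=\max_{g\in\Theta}\ \sup_{|a|\le1}\big|(g_\rho*H_k)(X_k+y+a)\big|.$$
Since $V_k=P_kH_k$, this quantity also bounds $|(g_\rho*V_k)(X_k+y)|$ for $g\in\Theta$.

Averaging damps such an oscillation in about $\rho^2$ steps. The following proposition says that the minimization can create a new one only at the price of some regret.

**Proposition 6 (Regrets control oscillations).** For $\rho\ge1$, $y\in\mathbb R^n$ and $0\le i<j\le m\le T$,
$$
\sum_{k=i}^{j-1}\mathbb E\,O_k^\rho(y)\le C\rho^2\Big(\sum_{t=i}^{m-1}(\omega_\rho*\bar R_t)(y)+(m-i)L\rho+e^{-\gamma(m-j)/\rho^2}\Lambda\rho\Big).
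$$

*Proof.* Fix a scenario and set $e_t=\ell_t(Y_t+\cdot\,,U_t)-R_t$. Definition 3 gives the following identity between functions of $y$:
$$H_t(X_t+y)=e_t(y-W'_{t+1})+V_{t+1}(X_{t+1}+y-W'_{t+1}).$$
Let $S_{k,t}=W'_{k+1}+\dots+W'_t$ and $\Pi_{k,t}=P_{k+1}\cdots P_t$, with $\Pi_{k,k}$ the identity. These operators act on the variable $y$, the scenario being fixed. Substituting $V_{t+1}=P_{t+1}H_{t+1}$ repeatedly, we get for $k<m$
$$
H_k(X_k+y)=\sum_{t=k}^{m-1}(\Pi_{k,t}e_t)(y-S_{k,t+1})+(\Pi_{k,m-1}V_m)(X_m+y-S_{k,m}). \tag{5}
$$

Convolve (5) with $g_\rho$ and apply Lemma 5. The kernel $\Pi_{k,t}g_\rho$ has integral zero, so its convolution with an $M$-Lipschitz function is bounded by $Ce^{-2\gamma(t-k)/\rho^2}M\rho$. This handles $\ell_t$ and $V_m$. For the regrets we use $R_t\ge0$ and (4). In every scenario we obtain $O_k^\rho(y)\le CA_kZ_k$, where
$$
\begin{aligned}
A_k&=\max_{k\le t<m}e^{-\gamma(t-k)/\rho^2}\big(1+|S_{k,t+1}|/\rho\big)^{n+3}\ \ge1,\\
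Z_k&=\sum_{t=k}^{m-1}e^{-\gamma(t-k)/\rho^2}\big((\omega_\rho*R_t)(y)+L\rho\big)+e^{-\gamma(m-1-k)/\rho^2}\Lambda\rho.
\end{aligned}
$$

Group the times $t$ according to $p=\lfloor(t-k)/\rho^2\rfloor$. Doob's $L^2$ inequality gives
$$\mathbb E\,A_k^{1/(n+3)}\le\sum_{p\ge0}e^{-\gamma p/(n+3)}\big(1+2\sqrt{p+2}\big)\le C.$$
Hence $\mathbb P(A_k\le B)\ge\frac12$ for some $B$ depending only on $n$ and $\lambda$.

The variables $A_k$ and $Z_k$ may be strongly correlated. However, $O_k^\rho(y)$ depends only on $W'_1,\dots,W'_k$, while $A_k$ depends only on later noises. Therefore
$$\tfrac12\,\mathbb E\,O_k^\rho(y)\le\mathbb E\big[O_k^\rho(y)\mathbf 1_{A_k\le B}\big]\le CB\,\mathbb E\,Z_k.$$
Sum over $k$ and use $\sum_{p\ge0}e^{-\gamma p/\rho^2}\le C\rho^2$. $\square$

## 3 Regularization of the value functions by averaging

Proposition 6 gives regularity on average over a window of times, whereas we want it at time $0$. Along an optimal trajectory, expected second differences are nondecreasing in time, up to the running costs. We therefore alternate two moves: wait for a later window, then double the step of the second difference.

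Scales below the size of one noise are collected in
$$\mathcal E=\max_{0\le t\le T/2}\|V_t-\chi*V_t\|_\infty.$$

**Proposition 7 (Second differences above the noise scale).** For all $x$ and all $|z|\ge1$,
$$\Delta_zV_0(x)\le C\Big(\mathcal E+\frac{\Lambda|z|^2}{\sqrt T}\Big).$$

*Proof.* We always have $\Delta_zV_0\le2\Lambda|z|$, which suffices if $T<64$. Otherwise, let $r\ge2$ be the dyadic number with $16r^2\le T<64r^2$. The same bound suffices if $|z|>r$, so assume $1\le|z|\le r$.

Take $W'=W$ and an optimal trajectory from $x$, so that $R_t(0)=0$. Set $d_t(y)=\mathbb E\,\Delta_yV_t(X_t)$. Lemma 4, applied at $y$, $-y$ and $0$, gives for $i\le m$
$$
0\le\sum_{t=i}^{m-1}\big(\bar R_t(y)+\bar R_t(-y)\big)\le d_m(y)-d_i(y)+2(m-i)L|y|. \tag{6}
$$

For dyadic $h\le2r$ we have $2h^2\le T/2$ and $3h^2\le T$. Define
$$
F^h(y)=\frac1{h^2}\sum_{k=h^2}^{2h^2-1}\mathbb E\,V_k(X_k+y),\qquad d^h(y)=\Delta_yF^h(0),\qquad\mathcal R^h=\sum_{t=h^2}^{3h^2-1}\bar R_t.
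$$
Thus $d^h$ is the mean of the $d_k$ over the window $[h^2,2h^2)$.

*Step 1: from regrets to finite differences.* Let $\beta$ be a polynomial of degree at most $2$, with nonnegative coefficients, such that
$$
\mathcal R^h(y)\le\beta(|y|)\ \text{ for all }y,\qquad Lh^2\rho+\Lambda\rho^2/h\le\beta(\rho)\ \text{ for }1\le\rho\le h. \tag{7}
$$
Apply Proposition 6 with $(i,j,m)=(h^2,2h^2,3h^2)$, and use $e^{-\gamma h^2/\rho^2}\le C\rho/h$. For $g\in\Theta$ and $1\le\rho\le h$, we get
$$|(g_\rho*F^h)(y)|\le C(\rho/h)^2\beta(\rho+|y|). \tag{8}$$

Decompose
$$F^h=(F^h-\chi*F^h)+\sum_{1\le\rho<h}\theta_\rho*F^h+\chi_h*F^h.$$
Let $0<s=|y|\le h$ and $p\in\{1,2\}$. We apply the iterated difference $\Delta_y^p$ at $0$ to each term.

- The first term is bounded by $\mathcal E$ everywhere.
- For $\rho<s$, we use (8) at the $2p+1$ points involved and sum a geometric series.
- For $\rho\ge s$, we bound the difference by $Cs^{2p}$ times the derivatives of order $2p$ on the ball of radius $2s$. These are controlled by (8), since $\partial^\alpha\theta_\rho=\rho^{-|\alpha|}(\partial^\alpha\theta)_\rho$.
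- The derivatives of order $2p$ of $\chi_h*F^h$ are bounded by $C\Lambda h^{1-2p}$, since $F^h$ is $\Lambda$-Lipschitz.

Altogether,
$$
|\Delta_y^pF^h(0)|\le C\Big(\mathcal E+\frac{s^2}{h^2}\beta(s)+\frac{s^2}{h^2}\sum_{s\le\rho<h}\Big(\frac s\rho\Big)^{2p-2}\beta(\rho)+\frac{\Lambda s^{2p}}{h^{2p-1}}\Big). \tag{9}
$$

*Step 2: second differences in a window.* By (6) and $|d_t(y)|\le2\Lambda|y|$, condition (7) holds with $\beta(\rho)=6\Lambda\rho$. Taking $p=1$ in (9) yields
$$|d^h(y)|\le C\big(\mathcal E+\Lambda|y|^2/h\big) \tag{10}$$
for $|y|\le h$. For $|y|>h$, inequality (10) follows from the Lipschitz bound.

*Step 3: fourth differences in a window.* Let $2\le h\le r$. Average (6) over $i\in[h^2/4,h^2/2)$ and $m\in[4h^2,8h^2)$. Since the regrets are nonnegative,
$$\mathcal R^h(y)\le d^{2h}(y)-d^{h/2}(y)+16Lh^2|y|.$$
By (10), condition (7) now holds with the better bound
$$\beta(\rho)=C\big(\mathcal E+Lh^2\rho+\Lambda\rho^2/h\big).$$

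Take $p=2$ in (9). Each term of the sum is at most $\beta(s)$, and there are at most $1+\log_2(h/s)\le C(h/s)^{1/2}$ terms. Since $\Delta_y^2=\Delta_{2y}-4\Delta_y$, we obtain for $s=|y|\le h$
$$|d^h(2y)-4d^h(y)|\le C\big(\mathcal E+Lh^2s+\Lambda s(s/h)^{5/2}\big). \tag{11}$$

*Step 4: back to time $0$.* Let $z_j=2^jz$ and $s_j=|z_j|$, and let $J$ be the largest index with $s_J\le r$. For $0\le j\le J$, let $h_j$ be the smallest dyadic number not less than $s_j^{5/9}r^{4/9}$. The sequence $(h_j)$ is nondecreasing, and $\max(2,s_j)\le h_j\le r$. Since $L\le\Lambda/r^2$,
$$
Lh_j^2s_j+\Lambda s_j(s_j/h_j)^{5/2}\le5\varepsilon_j,\qquad\text{where }\ \varepsilon_j=\frac{\Lambda s_j^2}{r}\Big(\frac{s_j}{r}\Big)^{1/9}.
$$
Hence (11) gives
$$d^{h_j}(z_j)\le\tfrac14d^{h_j}(z_{j+1})+C(\mathcal E+\varepsilon_j)\qquad(j\le J).$$

The window of $h_j$ either equals or precedes that of $h_{j+1}$. So (6) gives
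$$d_0(z)\le d^{h_0}(z)+C\varepsilon_0,\qquad d^{h_j}(z_{j+1})\le d^{h_{j+1}}(z_{j+1})+C\varepsilon_{j+1}\quad(j<J).$$
Chaining these inequalities, as in the classical proof of Marchaud's inequality, we find
$$\Delta_zV_0(x)=d_0(z)\le4^{-J-1}d^{h_J}(z_{J+1})+C\sum_{j=0}^J4^{-j}(\mathcal E+\varepsilon_j).$$

The first term is at most $2\Lambda|z|^2/r$, because $s_{J+1}>r$. Moreover $4^{-j}\varepsilon_j=(\Lambda|z|^2/r)(s_j/r)^{1/9}$, and $\sum_{j\le J}(s_j/r)^{1/9}\le C$. As $r>\sqrt T/8$, the proposition follows. $\square$

We can now answer the question of the introduction.

**Theorem 8 (Regularizing effect of averaging).** Under Assumptions 1 and 2, the following hold for all $x,z\in\mathbb R^n$, with $C$ depending only on $n$ and $\lambda$.

(a) We have
$$\Delta_zV_0(x)\le C\Lambda\Big(1+\frac{|z|^2}{\sqrt T}\Big).$$

(b) If the MSP is convex, then
$$\Delta_zV_0(x)\le\frac{C\Lambda}{\sqrt T}\big(|z|+|z|^2\big)\qquad\text{and}\qquad\operatorname{diam}\partial V_0(x)\le\frac{C\Lambda}{\sqrt T}.$$

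*Proof.* Since $V_t$ is $\Lambda$-Lipschitz and $\int\chi=1$, we have $\mathcal E\le C\Lambda$. Proposition 7 gives (a) for $|z|\ge1$, and the Lipschitz bound gives it for $|z|\le1$.

For (b), let
$$K_t=\sup\{\Delta_zV_t(x):x\in\mathbb R^n,\ |z|=1\}\le2\Lambda.$$
By convexity, $s\mapsto\Delta_{sz}V_t(x)/s$ is nonnegative and nondecreasing. Thus $\Delta_zV_t\le K_t|z|$ for $|z|\le1$. For $|z|>1$, set $p=\lceil|z|\rceil$ and use the identity
$$\Delta_zV_t(x)=\sum_{|j|<p}(p-|j|)\,\Delta_{z/p}V_t(x+jz/p),$$
whose coefficients add up to $p^2$. In both cases,
$$0\le\Delta_zV_t(x)\le4K_t\big(|z|+|z|^2\big). \tag{12}$$

As $\chi$ is even, $\chi*V_t-V_t=\frac12\int\chi(z)\Delta_zV_t\,dz$. By (12), this function is bounded by $CK_t$.

Apply Proposition 7 to the problem starting at time $t<T$, with a step $sz$ where $|z|=1$ and $s\ge1$. Since $\Delta_zV_t\le\Delta_{sz}V_t/s$, we get
$$K_t\le\frac Cs\max_{t\le t'\le(t+T)/2}K_{t'}+\frac{C\Lambda s}{\sqrt{T-t}}.$$
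In this maximum, $T-t'\ge(T-t)/2$. The finite number $K^*=\max_{t<T}K_t\sqrt{T-t}$ therefore satisfies
$$K^*\le\sqrt2\,CK^*/s+C\Lambda s.$$
Choosing $s=\max(1,2\sqrt2\,C)$ bounds $K^*$ by a constant times $\Lambda$. With (12), this proves the first inequality in (b).

Finally, if $p,p'\in\partial V_0(x)$, then $\langle p-p',z\rangle\le\Delta_zV_0(x)$. Let $z\to0$ in the direction of $p-p'$. $\square$

Part (b) is a Littlewood–Offord inequality for Bellman operators. For instance, if $L_\psi\le L$, the slopes of $V_0$ may be of order $LT$, but its kinks are $O(L\sqrt T)$. This holds even if the optimal state sits on a kink of every stage cost.

**Remark 9.** The theorem applies to each $V_t$ with horizon $T-t$. It also applies with any $V_\tau$ as final cost. If all value functions are $M$-Lipschitz, with $0<L\le M\le LT$, the choice $\tau=\lceil M/L\rceil$ replaces $\Lambda/\sqrt T$ by $O(\sqrt{LM})$, whatever the horizon.

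The form of Problem (1) matters. If the admissible controls could depend on the noise, they could force $b_t(U_t)=-W_{t+1}$. Zero running costs would then give $V_0=\psi$, with no regularization.

We write $A\asymp B$ when $B/C\le A\le CB$. Note that Assumption 1 forces $\lambda\le1/n$.

**Corollary 10 (Optimal order of the validity defect).** Fix $n$, $\lambda\le1/n$, $T$ and $\Lambda$. There is $C_0=C_0(n,\lambda)$ such that the supremum of $\delta_c(V_0)$ over all problems with these parameters has the following order.

| Curvature | Lipschitz MSP | Convex MSP |
|---|---|---|
| $c\le\Lambda/(4\sqrt T)$ | $\asymp\Lambda^2/c$ | $\asymp\Lambda^2/c$ |
| $c\ge C_0\Lambda/\sqrt T$ | $\asymp\min(\Lambda,\Lambda^2/c)$ | $\asymp\Lambda^2/(Tc)$ |

Each order is attained by a problem without control, which is polyhedral in the convex case.

*Proof.* The upper bounds of the first row are (3). In the second row, the Lipschitz bound follows from (3), Theorem 8(a) and Lemma 2(b). For the convex bound, let $\kappa=C\Lambda/\sqrt T$ be the constant in Theorem 8(b). If $c\ge2\kappa$, then $\kappa(s+s^2)\le cs^2+\kappa^2/(2c)$ for all $s\ge0$, and Lemma 2(b) applies.

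For the lower bounds, take $b_t=0$, $\ell_t=0$ and noises uniform on $\{-a,a\}^n$, where $a=n^{-1/2}$. Let $S$ be the first coordinate of $W_1+\dots+W_T$. We use Lemma 2(a) with $z=se_1$.

Let $\psi(x)=\Lambda|x_1|$, so that $V_0(x)=\Lambda\,\mathbb E|x_1+S|$. Then $\Delta_zV_0(0)\ge2\Lambda(s-\sqrt T)$. The choice $s=\Lambda/c$ gives $\delta_c(V_0)\ge\Lambda^2/(4c)$ in the first row.

The variable $S$ has an atom of mass $\binom{T}{\lfloor T/2\rfloor}2^{-T}\ge1/(2\sqrt T)$. At the corresponding kink of the same function $V_0$, we have $\Delta_zV_0\ge\Lambda s/\sqrt T$. Optimizing over $s$ gives $\delta_c(V_0)\ge\Lambda^2/(8Tc)$.

Finally, let $\psi(x)=\Lambda\operatorname{dist}(x_1,2a\mathbb Z)$. Then $V_0$ is a translate of $\psi$, and $\Delta_zV_0=2\Lambda s$ at its zeros when $s\le a$. The choice $s=\min(a,\Lambda/c)$ gives $\delta_c(V_0)\ge\Lambda s/2$. $\square$

The curvature $\Lambda/\sqrt T$ is thus a threshold. Below it, averaging does not improve the order of (3). Across it, the worst defect drops by a factor of order $\sqrt T$ in general, and of order $T$ for convex problems.

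## 4 Consequences for Tropical Dynamic Programming

This section gives three applications, summarized in Table 1. Only the second one requires convexity.

| Quantity | From Lipschitz continuity | With the effect of averaging |
|---|---|---|
| Upper basic functions for relative accuracy $\eta$ (§4.1) | $\eta^{-n}$ | $\eta^{-n/2}$ |
| Kink of an upper basic function where the gap is closed (§4.2) | $L_\psi+LT$ | $L_\psi+L\sqrt T$ |
| Error when three moments are matched (§4.3) | $\Lambda T^{1/4}$ | $\Lambda$ |

*Table 1. Orders of magnitude, up to constants depending on $n$ and $\lambda$.*

### 4.1 U-upper approximations

The sum of the noises has size $\sqrt T$. On a ball of this radius, approximation from above within $\eta\Lambda\sqrt T$ by cones of slope $\Lambda$ takes on the order of $\eta^{-n}$ cones, even for a constant function. For smooth functions, quadratics achieve the exponent $n/2$ [10]. Dudley's covering argument [8] now gives this exponent for costs that are neither smooth nor convex.

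**Proposition 11 (Few U-shaped functions suffice).** Let $B$ be a ball of radius $\sqrt T$, let $T^{-1/2}\le\eta\le1$ and let $c=C_0\Lambda/\sqrt T$. There are at most $C\eta^{-n/2}$ $c$-functions, all above $V_0$, whose minimum is at most $V_0+C\eta\Lambda\sqrt T$ on $B$.

*Proof.* By Corollary 10, for each $x\in B$ there is a $c$-function $Q_x\ge V_0$ with $Q_x(x)\le V_0(x)+e$, where $e=C\Lambda$. Let $a_x$ be its minimizer. From
$$\tfrac c2|x-a_x|^2=Q_x(x)-Q_x(a_x)\le\Lambda|x-a_x|+e$$
we get $|x-a_x|\le C\sqrt T$. So the points $x+a_x$ lie in a ball of radius $C\sqrt T$.

For $x,x'\in B$,
$$
\begin{aligned}
Q_{x'}(x)&=Q_x(x)+Q_{x'}(x')-Q_x(x')+c\langle a_x-a_{x'},x-x'\rangle\\
&\le V_0(x)+2e+\tfrac c4\,|(x+a_x)-(x'+a_{x'})|^2.
\end{aligned}
$$
Choose a maximal $\sqrt{\eta T}$-separated subset of the points $x+a_x$, and keep the corresponding functions. There are at most $C\eta^{-n/2}$ of them, and the error is at most $2e+c\eta T/4\le C\eta\Lambda\sqrt T$. $\square$

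### 4.2 A tight, valid and averaged upper basic function

Assume that the MSP is convex. By Theorem 8(b), applied at each starting time, there is $\kappa=C(L_\psi+L\sqrt T)$ such that
$$\Delta_zV_t\le\kappa\big(|z|+|z|^2\big)\qquad(0\le t\le T). \tag{13}$$
This lets us build an upper basic function on top of the averaged SDDP cut.

> **Algorithm 1 (Upper selection at time $t$).**
>
> *Input:* a trial point $x$ and the current approximations $\underline V_{t+1}\le V_{t+1}\le\overline V_{t+1}$.
>
> 1. Compute the SDDP cut $\underline\phi$. It is affine, lies below $V_t$ on $\mathbb R^n$, and equals $\mathfrak B_t(\underline V_{t+1})$ at $x$.
> 2. Compute the gap $\eta=\mathfrak B_t(\overline V_{t+1})(x)-\underline\phi(x)$.
> 3. Return $\overline\phi(y)=\underline\phi(y)+\big(\sqrt\eta+\sqrt\kappa\,|y-x|\big)^2+\kappa|y-x|$.
>
> At $t=T$, take for $\underline\phi$ a supporting affine function of $\psi$ at $x$, and set $\eta=0$.

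Step 1 is available when the data are convex as in §2.1, which we assume in this subsection. Validity below means $\overline\phi\ge V_t$. This is weaker than the condition $\overline\phi\ge\mathfrak B_t(\overline V_{t+1})$ of [2], but it suffices for certified bounds and for convergence.

**Proposition 12 (Tightness and validity).** The output of Algorithm 1 satisfies $\overline\phi\ge V_t$. At $x$, it equals $\mathfrak B_t(\overline V_{t+1})(x)$ if $t<T$, and $\psi(x)$ if $t=T$.

*Proof.* Tightness is immediate. The function $g=V_t-\underline\phi$ is convex and nonnegative, and $g(x)\le\eta$. Let $y=x+sv$ with $|v|=1$ and $s>0$, and let $r=s+\sqrt{\eta/\kappa}$. By (13) and $g(x-rv)\ge0$,
$$g(x+rv)-g(x)\le\eta+\kappa(r+r^2).$$
By convexity,
$$g(y)\le\eta+s\big(\eta/r+\kappa+\kappa r\big)\le\eta+2s\sqrt{\kappa\eta}+\kappa s^2+\kappa s.\qquad\square$$

Run TDP with SDDP cuts and Algorithm 1, after one initial backward pass along any admissible trajectory. Denote by $G_t^k=\overline V_t^k-\underline V_t^k$ the gap at the start of iteration $k$. The problem-child trajectory $(x_t^k)$ starts at $x_0$. For each noise outcome it computes a control that is optimal for $\underline V_{t+1}^k$, and it then moves to the successor with the largest gap.

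**Proposition 13 (Number of iterations).** Suppose that the trial points of each stage stay in a ball of radius $D$. For $\varepsilon>0$, the number of iterations $k$ with $G_0^k(x_0)>\varepsilon$ is at most
$$(T+1)\Big(1+\frac{2D(T+1)(\kappa+3\sqrt{\kappa\varepsilon})}{\varepsilon}\Big)^n.$$

*Proof.* We use the packing argument of [16, 19]. Let $\eta_t^k$ be the gap computed by Algorithm 1 at $x_t^k$. The controls of the forward pass are optimal for $\underline V_{t+1}^k$ and admissible for $\overline V_{t+1}^k$, and the approximations only improve. Hence $\eta_t^k\le G_{t+1}^k(x_{t+1}^k)$ for $t<T$, as in [2].

Set
$$\varepsilon_t=\frac{T+1-t}{T+1}\,\varepsilon,\qquad r=\frac{\varepsilon}{(T+1)(\kappa+3\sqrt{\kappa\varepsilon})}\le\sqrt{\varepsilon/\kappa}.$$
If $G_0^k(x_0)>\varepsilon$, charge iteration $k$ to the last stage $t$ with $G_t^k(x_t^k)>\varepsilon_t$. Then $\eta_t^k\le\varepsilon_{t+1}$. At all later iterations, the gap at stage $t$ within distance $r$ of $x_t^k$ is at most
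$$\varepsilon_{t+1}+2r\sqrt{\kappa\varepsilon}+\kappa r^2+\kappa r\le\varepsilon_t.$$
The trial points charged to one stage are therefore more than $r$ apart. There are at most $(1+2D/r)^n$ of them. $\square$

The bound of Zhang and Sun [19] has the same form, with the Lipschitz constant in place of $\kappa+3\sqrt{\kappa\varepsilon}$. When this constant is of order $LT$, with $L_\psi\le L$ and $\varepsilon\le\kappa$, Proposition 13 divides the leading term by a factor of order $T^{n/2}$.

### 4.3 Reducing the supports of the noises

The problem-child trajectory solves one subproblem per noise outcome at each stage, so TDP needs small supports. Proposition 6 shows that they can always be made small at little cost.

**Theorem 14 (Moment matching).** Let $V_t$ and $V'_t$ be the value functions of two problems that differ only in their noises $W_t$ and $W'_t$, both satisfying Assumption 1.

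(a) If $W_t$ and $W'_t$ have the same mixed moments up to order three for every $t$, then $\|V_0-V'_0\|_\infty\le C\Lambda$.

(b) If they have the same covariance matrices, then $\|V_0-V'_0\|_\infty\le C\Lambda\log(2T)$.

*Proof.* We follow Lindeberg's replacement scheme, but keep the nonnegative regrets and use them to absorb the replacement error.

Let $q=4$ in case (a) and $q=3$ in case (b). Take a trajectory from $x$ that is optimal for the noises $W'$, and set
$$\mathcal R=\sum_{t<T}\bar R_t,\qquad G(y)=\sum_{t<T}\mathbb E\big((P_t-P'_t)H_t\big)(X_t+y).$$
Lemma 4 gives
$$\mathcal R(y)\le V'_0(x)-V_0(x)+2\Lambda|y|+G(y). \tag{14}$$

By Taylor's formula, every smooth $\phi$ satisfies
$$|(P_t-P'_t)\phi(y)|\le C\max_{|\alpha|=q}\sup_{|a|\le1}|\partial^\alpha\phi(y+a)|.$$
Proposition 6, with $i=0$ and $j=m=T$, then yields
$$|\theta_\rho*G|\le C\rho^{2-q}\big(\omega_\rho*\mathcal R+\Lambda\rho\big)\qquad(\rho\ge1).$$

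Let $s$ be a dyadic number, to be chosen last. Let $h$ be the smallest dyadic number not less than $2s\sqrt T$. The Lipschitz bound gives $|\chi_h*G|\le CT\Lambda h^{1-q}\le C\Lambda$. Define
$$\nu=\sum_{s\le\rho<h}(s/\rho)^{q-2}\omega_\rho,\qquad M=\sum_{s\le\rho<h}(s/\rho)^{q-3}.$$
We have $1\le M\le2$ in case (a) and $1\le M\le C\log(2T)$ in case (b). Since $\chi_s=\chi_h+\sum_{s\le\rho<h}\theta_\rho$,
$$|\chi_s*G|\le\frac Cs\,\nu*\mathcal R+C\Lambda M. \tag{15}$$

Let $\zeta$ be the probability density proportional to $(\chi_4)^2$. Its Fourier transform is supported in $\{|\xi|\le\frac12\}$. The even nonnegative function $\Omega=\zeta_s*\nu$ satisfies
$$\Omega*\chi_s=\Omega,\qquad\int\Omega\asymp1,\qquad\int|y|\,\Omega(y)\,dy\le CsM,\qquad\Omega*\nu\le C\Omega.$$
For the last property, note that $\nu$ is radially nonincreasing and $\nu(y/2)\le2^{n+3}\nu(y)$. In $\int\nu(y-a)\nu(a)\,da$, one of $|a|$ and $|y-a|$ is at least $|y|/2$. Hence $\nu*\nu\le C\nu$.

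Integrate (14) against $\Omega$ and use (15). With constants independent of $s$,
$$\int\Omega\mathcal R\le\big(V'_0(x)-V_0(x)\big)\int\Omega+C\Lambda sM+\frac Cs\int\Omega\mathcal R.$$
The integral $\int\Omega\mathcal R$ is nonnegative, and it is finite because $\mathcal R$ has linear growth. Choose the smallest dyadic $s$ with $C/s\le1$. Then $V_0(x)-V'_0(x)\le C\Lambda M$. Exchanging the two problems completes the proof. $\square$

**Corollary 15 (Few outcomes suffice).** Each $W_t$ can be replaced by a noise supported on at most $\binom{n+3}{3}$ of its outcomes, in such a way that every value function changes by at most $C\Lambda$.

*Proof.* There are $\binom{n+3}{3}-1$ moments of orders one to three. By Carathéodory's theorem, some law on at most $\binom{n+3}{3}$ outcomes matches them all. This law satisfies Assumption 1. Apply Theorem 14(a) at each starting time. $\square$

The order in Theorem 14(a) is optimal. Let the coordinates of $W_t$ be independent and uniform on $\{\pm(2n)^{-1/2}\}$. Let those of $W'_t$ be independent, with values $-n^{-1/2},0,n^{-1/2}$ and probabilities $\frac14,\frac12,\frac14$. The moments agree up to order three. Take $b_t=0$, $\ell_t=0$ and
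$$\psi(x)=\frac{\Lambda}{2\pi\sqrt n}\cos(2\pi\sqrt n\,x_1).$$
Then $V'_0=\psi$ and $V_0=\cos(\sqrt2\pi)^T\psi$. Hence $\|V_0-V'_0\|_\infty\ge\Lambda/(4\pi\sqrt n)$ for every $T$.

## Conclusion

- With additive nondegenerate noises, averaging regularizes the value functions *uniformly in the controls*, although the supports are finite.
- U-shaped functions become nearly valid at curvature of order $\Lambda/\sqrt T$, and the worst case is already attained *without control*.
- In convex problems, kinks are smaller than the Lipschitz bound by a factor $\sqrt T$. This gives an upper basic function that is *tight, above the value function, and built from an averaged cut*.
- The value depends on the noises only through *three moments*, up to an error of the optimal order $\Lambda$.

## Perspectives

- Compute good values of $C(n,\lambda)$. The proofs are effective, but we have not tracked the constants, and Algorithm 1 needs an upper bound on $\kappa$.
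- Treat hard state constraints. They are covered here only through penalties, which count in $L$.
- Decide whether the logarithm in Theorem 14(b) can be reduced or removed.
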